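# A nearly parametric rate for predictive recursion with estimated support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive recursion (PR) fits a mixture model by updating an initial guess one observation at a time. Beyond finite mixtures, its best published Kullback–Leibler rate is about $n^{-1/3}$, whereas likelihood and Bayes methods nearly attain $n^{-1}$. Martin (2012) conjectured that PR can reach the faster rate in some cases. For the separate purpose of fitting finite mixtures, he proposed choosing the support by maximizing the PR marginal likelihood. We prove that this proposal delivers the conjectured rate in the fully nonparametric model. For analytic kernels on a compact parameter set and weights $(i+1)^{-\gamma}$, $1/2<\gamma\le1$, its excess Kullback–Leibler risk is at most $n^{-\gamma}$ times a power of $\log n$. The mixing distribution is arbitrary, the model may be misspecified, and the size of the support is neither bounded nor penalized. At $\gamma=1$ the rate is minimax up to logarithms. The main step is a shadowing theorem for PR that needs no spectral gap.

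## 1 Introduction

A mixture density with a smooth kernel can be estimated almost as well as a parametric one. For normal mixtures with compactly supported mixing distribution, Ghosal and van der Vaart (2001) proved that maximum likelihood and Dirichlet process methods attain the Hellinger rate $n^{-1/2}$ up to logarithms. The general bound available for the *predictive recursion* (PR) algorithm of Newton et al. (1998) and Newton (2002) is only about $n^{-1/6}$.

Martin (2012) conjectured that PR can match the Ghosal–van der Vaart rate, at least in some cases. He obtained a nearly root-$n$ rate when the support is finite and known and all limiting weights are positive. For an unknown finite support, he proposed running PR on each candidate set $U$ and keeping the one with the largest marginal likelihood. His analysis of this estimator assumes that the true support lies in a fixed finite grid.

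We show that the same estimator solves the nonparametric problem. Let $\hat m_n$ be the PR density estimate when $U$ is optimized over all finite subsets of a box in $\mathbb R^d$, or over the subsets of a sufficiently fine grid. Let $K^\star$ be the Kullback–Leibler divergence from the true density $m$ to the set of all mixtures. For analytic kernels satisfying a moment condition, Theorem 3 gives

$$\mathsf E\{K(m,\hat m_n)-K^\star\}\le C\,n^{-\gamma}(\log n)^{\max(6,\,d+3)},\qquad \tfrac12<\gamma\le1 .$$

Optimizing the support matters. At $\gamma=1$, one superfluous point in a fixed support already slows the Kullback–Leibler rate to $(\log n)^{-2}$ at best; see (18).

Choosing a large finite support amounts to choosing the initial guess, and the proof consists of two results about that choice. Theorem 1 says that, simultaneously for all initial guesses, a large marginal likelihood forces an accurate final estimate. Theorem 2 says that some initial guess has a marginal likelihood almost as large as the likelihood of the best mixture. This guess depends on the data. It cancels in advance the noise that will accumulate in the directions where PR corrects itself slowly. Those directions are identified by a reversible Markov chain that Martin (2012) noticed and whose use he left open.

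As a by-product we prove the nearly root-$n$ rate on a fixed grid, which was left open in Martin (2013), along with exact recovery of the support. Our results are statistical: we do not claim that the marginal likelihood can be maximized in polynomial time.

## 2 Predictive recursion

Let $Y_1,Y_2,\dots$ be independent with density $m$ relative to a $\sigma$-finite measure $dy$. Let $\overline{\mathscr U}\subset\mathbb R^d$ be a compact box, and let $\mathbb F$ be the set of all probability measures on it. For a known kernel $p(y\mid u)$ and $F\in\mathbb F$, write

$$m_F(y)=\int p(y\mid u)\,F(du),\qquad F^y(du)=\frac{p(y\mid u)F(du)}{m_F(y)} .$$

**PR algorithm.** From an initial guess $F_0\in\mathbb F$ and weights $w_i\in(0,1)$, form

$$F_i=(1-w_i)F_{i-1}+w_iF_{i-1}^{Y_i},\qquad m_i=m_{F_i},\qquad i\ge1. \tag{1}$$

We call $(F_i)$ a *path* and put $W_n=\sum_{i\le n}w_i$. The PR marginal likelihood of Martin and Tokdar (2011), viewed as a function of the initial guess, is

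$$\mathcal L_n(F_0)=\prod_{i=1}^n m_{i-1}(Y_i). \tag{2}$$

Consistency for a fixed initial guess is due to Ghosh and Tokdar (2006), Martin and Ghosh (2008) and Tokdar et al. (2009). Martin and Tokdar (2009) allow misspecification. Under further conditions they prove $K(m,m_n)-K^\star=o(n^{-(1-\gamma)})$ for $w_i=(i+1)^{-\gamma}$ with $\gamma>2/3$. This is still the general bound quoted by Martin (2021) and by Dixit and Martin (2025), who conjecture an improvement to about $n^{-2/3}$. Recent work treats covariates (Lin and Tokdar 2026) and the gradient flow behind the algorithm (Flores 2026).

The closest results to ours are those of Martin (2012, 2013). They use a Jacobian whose eigenvalues are bounded away from zero and a fixed finite list of candidate supports. Neither is available here.

## 3 Asymptotics for PR, uniformly in the initial guess

Write $\mathsf Mg=\int g(y)m(y)\,dy$, and reserve $\mathsf E$ and $\mathsf P$ for the data sequence. The following assumptions are in force throughout.

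*Assumption 1.* There is an open set $\Omega\subset\mathbb C^d$ containing $\overline{\mathscr U}$ such that, for each $y$, the function $p(y\mid\cdot)$ is positive on $\overline{\mathscr U}$ and has a bounded holomorphic extension to $\Omega$.

*Assumption 2.* The ratio $b(y)=\sup_{z\in\Omega}|p(y\mid z)|\big/\min_{u\in\overline{\mathscr U}}p(y\mid u)$ satisfies $\mathsf Mb^k<\infty$ for every $k$.

*Assumption 3.* $w_i=(i+1)^{-\gamma}$ with $1/2<\gamma\le1$.

Fix $\beta\ge\mathsf Mb$, and put $b_i=b(Y_i)$ and $L=\log n$. Unless stated otherwise, the positive constants $C,c$, and the threshold in "for large $n$", depend only on $\overline{\mathscr U}$, $\Omega$, $\gamma$, $\beta$ and upper bounds for the moments of $b$.

Fix any $u_0\in\overline{\mathscr U}$. By weak compactness and dominated convergence, $\mathsf M\log\{m_F/p(\cdot\mid u_0)\}$ has a maximizer $F^\star\in\mathbb F$. It need not be unique, so we fix one. Let $S$ be its support, and set

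$$m^\star=m_{F^\star},\quad q_F=\frac{m_F}{m^\star},\quad q_u=q_{\delta_u},\quad \ell(F,y)=-\log q_F(y),\quad D(F)=\mathsf M\ell(F,\cdot).$$

Thus $D(F)=K(m,m_F)-K^\star$ whenever $K^\star$ is finite. The cumulative loss of a path is

$$\Lambda_n(F_0)=\sum_{i\le n}\ell(F_{i-1},Y_i)=\sum_{i\le n}\log m^\star(Y_i)-\log\mathcal L_n(F_0).$$

Any ratio of two mixture densities lies in $[1/b,b]$, so $0\le D\le\beta$. Differentiating from $F^\star$ towards $\delta_u$ gives $\mathsf Mq_u\le1$. This function of $u$ is continuous and has $F^\star$-integral one. Hence

$$\mathsf Mq_F\le1\ \text{ for all }F,\qquad \mathsf Mq_u=1\ \text{ for }u\in S. \tag{3}$$

From (3) and the identity $q-1-\log q=\int_1^q(s-1)s^{-1}ds$ we get

$$D(F)\ge\mathsf M(q_F-1-\log q_F),\qquad (q_F-1)^2\le2b\,(q_F-1-\log q_F). \tag{4}$$

We compare mixing distributions in the metric

$$\rho(F,G)=\sup\Big\{\Big|\int g\,d(F-G)\Big| : g\text{ holomorphic on }\Omega,\ |g|\le1\Big\}.$$

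Cauchy's estimates give $\rho\le Cd_W$, where $d_W$ is the Wasserstein-1 distance.

**Lemma 1.**

(a) *Each update in (1) maps $\mathbb F$ onto $\mathbb F$ and preserves supports.*

(b) *We have $|\ell(F,y)-\ell(G,y)|\le b(y)\rho(F,G)$ and $\rho(F^y,G^y)\le2b(y)\rho(F,G)$.*

(c) *For $\delta\le1/2$, the space $(\mathbb F,\rho)$ has a $\delta$-net of log-cardinality at most $C\log^{d+1}(1/\delta)$. Every $F$ is within $\delta$ of a distribution with at most $C\log^d(1/\delta)$ atoms.*

*Proof.* (a) Given $G$, let $F(du)=\{1-w+wp(y\mid u)/s\}^{-1}G(du)$. As $s$ runs over $(0,\infty)$, the mass of $F$ increases continuously from $0$ to $1/(1-w)$. Choose $s$ to make it one. Then $1=\int dG=1-w+wm_F(y)/s$, so $s=m_F(y)$ and $F$ is updated to $G$. Supports are preserved because an update multiplies by a positive function.

(b) We have $|m_F(y)-m_G(y)|\le\rho(F,G)\sup_\Omega|p(y\mid\cdot)|$, which gives the first claim. The second follows from

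$$\int g\,d(F^y-G^y)=\frac{\int g\,p(y\mid\cdot)\,d(F-G)}{m_F(y)}+\frac{m_G(y)-m_F(y)}{m_F(y)}\int g\,dG^y .$$

(c) We match moments, as in Ghosal and van der Vaart (2001). Choose $r$ so that $\Omega$ contains every closed polydisc of radius $4r$ centered in $\overline{\mathscr U}$. Partition $\overline{\mathscr U}$ into boxes $I$ with centers $c_I$ and sides at most $2r$. On $I$, a function $g$ in the definition of $\rho$ equals $\sum_\alpha a_\alpha\{(u-c_I)/r\}^\alpha$ with $|a_\alpha|\le4^{-|\alpha|}$. Therefore

$$\rho(F,G)\le C\max_{I,\,|\alpha|\le k}\Big|\int_I\{(u-c_I)/r\}^\alpha\,d(F-G)\Big|+C2^{-k}.$$

Take $k\asymp\log(1/\delta)$. There are at most $Ck^d$ moments here, each in $[-1,1]$. Discretizing them gives the net, and Carathéodory's theorem gives the finitely supported approximation. ∎

By (b), step $i$ expands $\rho$ by a factor of at most $1+2w_ib_i$. The sensitivity of a sum along a path to the state at time $a$ is therefore governed by

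$$\Xi_{a,t}=\sum_{a<i\le t}b_i^2\prod_{a<j<i}(1+2w_jb_j),\qquad \mathsf E\,\Xi_{a,t}\le C(t-a)e^{2\beta(W_t-W_a)}. \tag{5}$$

The next lemma is a pathwise form of the Lyapunov arguments of Tokdar et al. (2009) and Martin and Tokdar (2009). See also the regret analysis of Orseau et al. (2017). Put $X(F,y)=\mathsf M(m_{F^y}/m_F)-1$.

**Lemma 2.** *Along every path, and for every $G$ with $K(G,F_{i-1})<\infty$,*

$$w_i\{\ell(F_{i-1},Y_i)-\ell(G,Y_i)\}\le K(G,F_{i-1})-K(G,F_i)+2w_i^2b_i^2, \tag{6}$$

$$D(F_i)\le D(F_{i-1})-w_iX(F_{i-1},Y_i)+Cw_i^2. \tag{7}$$

*Proof.* Note that $w_i<3/4$, and that $0\le z-\log(1+z)\le2z^2$ for $z\ge-3/4$. Hence

$$K(G,F_{i-1})-K(G,F_i)=\int\log\Big[1+w_i\Big\{\frac{p(Y_i\mid u)}{m_{i-1}(Y_i)}-1\Big\}\Big]G(du)\ge w_i\Big\{\frac{m_G(Y_i)}{m_{i-1}(Y_i)}-1\Big\}-2w_i^2b_i^2 .$$

Now (6) follows from $x-1\ge\log x$. For (7), write $F=F_{i-1}$ and apply the same expansion to $D(F_i)-D(F)=-\mathsf M\log\{1+w_i(m_{F^{Y_i}}/m_F-1)\}$. ∎

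Take $G=F^\star$ in (6), divide by $w_i$ and sum by parts. With $k_t=K(F^\star,F_t)$, this gives

$$\sum_{a<i\le n}\ell(F_{i-1},Y_i)\le\frac{k_a}{w_{a+1}}+\sum_{a<t<n}t^{\gamma-1}k_t+2\sum_{a<i\le n}w_ib_i^2. \tag{8}$$

A path with a data-dependent start is not adapted, so we need martingale bounds that hold for all paths at once. For $N\ge8$ and $0\le a<t\le N$, let

$$H=H_N(a,t)=(\log N)^d(\log N+W_t-W_a).$$

**Lemma 3.** *Suppose that $\mathsf Me^{\psi(F,G,\cdot)}\le e^{1/N}$ for all $F,G\in\mathbb F$, and that $\psi(F,G,y)$ is $Cb(y)^2$-Lipschitz in each of $F$ and $G$. Then, with probability at least $1-CN^{-2}$,*

$$\sum_{a<i\le t}\psi(F_{i-1},G,Y_i)\le CH_N(a,t)$$

*for all paths, all $G\in\mathbb F$ and all $0\le a<t\le N$.*

*Proof.* Call $(a,t]$ short if $W_t-W_a\le2\log N$. On a short interval the sum is a $C\Xi_{a,t}$-Lipschitz function of $(F_a,G)$. By (5) and Markov's inequality, $\Xi_{a,t}\le N^{5+4\beta}$ except with probability $CN^{-4}$.

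Take an $N^{-5-4\beta}$-net from Lemma 1(c). If $F_a$ and $G$ are fixed net points, the path from time $a$ is adapted, so the exponential of the sum has mean at most $e$. A union bound shows that the sum is at most $C(\log N)^{d+1}$ for all pairs of net points, except with probability $N^{-4}$. The Lipschitz bound extends this to all pairs.

There are at most $N^2$ short intervals. Every interval is a disjoint union of at most $1+(W_t-W_a)/\log N$ short ones, and the claim follows. ∎

Define $\xi_i(u)=q_u(Y_i)-1$ for $u\in S$, and

$$R(F,G,y)=\frac{q_G(y)}{q_F(y)}-q_G(y)+\mathsf M\{q_G(q_F-1)\}.$$

Let $\|\cdot\|_\infty$ be the supremum norm on $S$, and fix $\varepsilon=(2\gamma-1)/40$.

**Lemma 4.** *For each $N\ge8$ there is an event $\mathcal E_N$, of probability at least $1-CN^{-2}$, on which the following hold for all paths, all $G\in\mathbb F$ and all $0\le a<t\le N$. Sums run over $a<i\le t$, and $h=1/\log N$.*

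1. $\sum\{(1-h)D(F_{i-1})-\ell(F_{i-1},Y_i)\}\le CH\log^2N$.
2. $\sum\{\ell(G,Y_i)-(1+h)D(G)\}\le CH\log^2N$.
3. $-\sum X(F_{i-1},Y_i)\le CH$.
4. $\sum\{\pm R(F_{i-1},G,Y_i)-CN^\varepsilon D(F_{i-1})\}\le CN^\varepsilon H$.
5. $\|\sum\xi_i\|_\infty\le C\sqrt{N\log N}$.
6. $\sum b_i^2\le C(t-a+\sqrt{N\log N})$.

*Each bound remains true if the $i$th summand is multiplied by $w_i$ and the right side by $w_{a+1}$.*

*Proof.* Items 1–4 are applications of Lemma 3. In each case the Lipschitz condition follows from Lemma 1(b) and its proof, so we check only the exponential moment.

*Items 1 and 2.* Write $\ell=\ell(F,\cdot)$ and $D=D(F)$, and let $|\lambda|\le h$. Taylor's formula gives $\mathsf Me^{\lambda\ell}\le1+\lambda D+\lambda^2\mathsf M(\ell^2e^{|\lambda\ell|})$. On $\{b\le N\}$ we have $e^{|\lambda\ell|}\le e$ and $\ell^2\le(2+\log N)(e^{-\ell}-1+\ell)$. The set $\{b>N\}$ contributes at most $\mathsf M(b^3;b>N)\le C/N$. By (4), there is $C_1\ge1$ with

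$$\log\mathsf Me^{\lambda\ell}\le\lambda D+C_1\lambda^2(D\log N+1/N).$$

Use $\psi=\lambda(\ell-D)-|\lambda|hD$ with $|\lambda|=h^2/C_1$. Take $\lambda<0$ and argument $F$ for item 1, and $\lambda>0$ and argument $G$ for item 2.

*Item 3.* Let $g(u)=\mathsf M\{p(\cdot\mid u)/m_F\}-1\in[-1,\beta-1]$. Then $X=\int g\,dF^y$ and $\int g\,dF=0$. So $|X|\le\beta$ and $\mathsf MX=\int g(1+g)\,dF=\int g^2dF$. By Jensen's inequality, $\mathsf MX^2\le\int g^2(1+g)\,dF\le\beta\,\mathsf MX$. Since $e^z\le1+z+z^2$ for $z\le1$, we may use $\psi=-X/\beta$.

*Item 4.* Put $B=N^{\varepsilon/2}$. By Assumption 2, $\max_{i\le N}b_i\le B$ except with probability $CN^{-2}$. Let $Z=(q_G/q_F-q_G)1\{b\le B\}$. Then $|Z|\le B$ and $|Z|\le b|q_F-1|$, so (4) gives $\mathsf MZ^2\le2B^3D(F)$. On $\{b\le B\}$ we have $Z+q_G(q_F-1)=q_G(q_F-1)^2/q_F$. Using (4) again,

$$|\mathsf MZ+\mathsf M\{q_G(q_F-1)\}|\le2B^2D(F)+\mathsf M(b^2;b>B)\le2B^2D(F)+C/N .$$

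Now use $\psi=\pm(Z-\mathsf MZ)/B^2-2D(F)/B$.

*Items 5 and 6.* By (3), $\xi_i(u)$ has mean zero. Truncate $\xi_i(u)$ and $b_i^2$ to the event $b_i\le B$, which changes their means by at most $C/N$. Apply Bernstein's inequality, with a union bound over $(a,t)$ and over a $1/N$-net of $S$. The net suffices because $\xi_i$ is $Cb_i$-Lipschitz.

The weighted bounds follow by summation by parts, since the weights decrease and each right side is nondecreasing in $t$. ∎

**Theorem 1.** *On $\mathcal E_n$, every $F_0\in\mathbb F$ satisfies*

$$\sum_{i\le n}D(F_{i-1})\le2\Lambda_n(F_0)+Cn^{1-\gamma}L^{d+3}, \tag{9}$$

$$D(F_n)\le C\big\{n^{-1}\Lambda_n(F_0)^++n^{-\gamma}L^{d+3}\big\}. \tag{10}$$

*Proof.* Inequality (9) is item 1 of Lemma 4, because $W_n\le Cn^{1-\gamma}L$. To pass to the last iterate we adapt the suffix-averaging argument of Shamir and Zhang (2013).

For $a_0=\lceil n/2\rceil\le a<n$, let

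$$V_a=W_n-W_a,\qquad A_a=V_a^{-1}\sum_{a<i\le n}w_iD(F_{i-1}).$$

The weights here lie in $[w_n,2w_n]$. So (9) bounds $A_{a_0}$ by the right side of (10). Let $a_1\le n-1$ be the first $a\ge a_0$ with $V_a\le L$.

Fix $a_0\le a<a_1$, so that $V_a>L$. Summing (6) over $(a,n]$ with $G=F_a$ gives

$$\sum w_i\ell(F_{i-1},Y_i)\le\sum w_i\ell(F_a,Y_i)+2\sum w_i^2b_i^2 .$$

We have $n-a\ge cn^\gamma L$, so item 6 bounds the last sum by $Cw_nV_a$. Also $H_n(a,n)\le2L^dV_a$. The weighted items 1 and 2, with $h=1/L$, now give

$$D(F_a)\ge(1-2h)A_a-Cw_nL^{d+2}.$$

Since $V_{a+1}A_{a+1}=V_aA_a-w_{a+1}D(F_a)$, it follows that

$$A_{a+1}\le A_a+\frac{2}{n-a-1}\big(2hA_a+Cw_nL^{d+2}\big).$$

The factors $2/(n-a-1)$ sum to at most $CL$. Iterating gives $A_{a_1}\le C(A_{a_0}+w_nL^{d+3})$.

Finally, some $a\in[a_1,n)$ has $D(F_a)\le A_{a_1}$. Sum (7) over $(a,n]$, and use the weighted item 3 and $V_a\le L$. The result is $D(F_n)\le D(F_a)+Cw_nL^{d+1}$. ∎

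It remains to find an initial guess with small loss. Let $\mathbb H=L_2(F^\star)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $P$ be the covariance operator of $\xi_1$:

$$Px=\mathsf E\{\langle\xi_1,x\rangle\,\xi_1\}.$$

It is positive semidefinite and compact, and $P1=0$. If $x\perp1$, Jensen's inequality and (3) give $\mathsf E\langle\xi_1,x\rangle^2\le\mathsf E\langle1+\xi_1,x^2\rangle=\|x\|^2$. So its eigenvalues lie in $[0,1]$. On mean-zero functions, $P$ is the transition operator of the reversible chain described in Martin (2012, Section 3).

The Cauchy–Schwarz inequality gives $\|Px\|_\infty\le C\|P^{1/2}x\|$, and $Px$ is continuous on $S$. The range of $P^{1/2}$ is dense in $(\ker P)^\perp$. Hence $P^{1/2}$ maps $\mathbb H$ into $C(S)$, with

$$\|P^{1/2}\phi\|_\infty\le C\|\phi\|. \tag{11}$$

For $\theta\in C(S)$, let $F[\theta]$ be the probability measure proportional to $e^\theta F^\star$, and let $x(\theta)=dF[\theta]/dF^\star-1$. Put $\sigma_t=t^{1/2-\gamma}L^{1/2}$, which is the size of the noise still to come at time $t$. The following deterministic lemma is proved in Appendix A.

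**Lemma 5.** *Fix $C_2\ge1$ and let $n$ be large. Let $\tau,\bar n$ be powers of two with $n^{1-\gamma}L^6\le\tau<\bar n\le2n$. To each sequence $(\eta_t)_{\tau\le t\le\bar n}$ in $C(S)$ with $\|\eta_t\|_\infty\le C_2\sigma_t$, one can assign a sequence $(\theta_t)$ in $C(S)$, depending continuously on $(\eta_t)$, such that*

$$\theta_t=\theta_{t-1}-w_tPx(\theta_{t-1})+\eta_{t-1}-\eta_t,\qquad \tau<t\le\bar n, \tag{12}$$

*and, for $N=2\tau,4\tau,\dots,\bar n$,*

$$K(F^\star,F[\theta_\tau])\le CL^3\tau^{1-2\gamma},\qquad \frac2N\sum_{N/2\le t<N}K(F^\star,F[\theta_t])\le CL^3N^{1-2\gamma}. \tag{13}$$

*The constants and the threshold for $n$ may also depend on $C_2$.*

**Theorem 2.** *There is a random variable $\tau_0$ with $\mathsf E\tau_0\le C$ such that, almost surely, for every large $n$, some $F_0$ supported in $S$ satisfies*

$$\Lambda_n(F_0)\le C(\tau_0+n^{1-\gamma}L^6).$$

*Proof.* Let $\tau_0\ge8$ be the smallest power of two such that $\mathcal E_N$ occurs for all powers of two $N\ge\tau_0$. Lemma 4 gives $\mathsf P(\tau_0>2^j)\le C4^{-j}$, so $\mathsf E\tau_0\le C$. From now on we fix a data sequence with $\tau_0<\infty$.

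Let $\tau$ be the smallest power of two that is at least $\max(\tau_0,n^{1-\gamma}L^6)$. On any path the first $\tau$ losses have total absolute value at most $\sum_{i\le\tau}b_i^2\le C\tau$. So we may assume $\tau<n$. Let $\bar n$ be the smallest power of two that is at least $n$. Divide $(\tau,\bar n]$ into *stages* $(N/2,N]$, for $N=2\tau,\dots,\bar n$.

*Step 1: the recursion in logarithmic form.* Run PR from time $\tau$, starting at any probability measure $F_\tau$ on $S$. By Lemma 1(a), this is part of a path whose initial guess is supported in $S$. Define $e_i\in C(S)$ by

$$\log\Big\{1-w_i+w_i\frac{p(Y_i\mid u)}{m_{i-1}(Y_i)}\Big\}=w_i\xi_i(u)-w_i\mathsf M\{q_u(q_{F_{i-1}}-1)\}+e_i(u). \tag{14}$$

The left side is $\log(dF_i/dF_{i-1})$. Expanding the logarithm gives

$$|e_i(u)-w_iR(F_{i-1},\delta_u,Y_i)|\le2w_i^2b_i^2. \tag{15}$$

If $F_{i-1}=F[\theta]$, then (3) shows that $\mathsf M\{q_u(q_{F_{i-1}}-1)\}=(Px(\theta))(u)$.

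*Step 2: the errors are small on a stage that starts well.* Suppose that $k_a\le CL^3N^{1-2\gamma}$ for some $a\in[\max(\tau,N/4),N/2]$. We claim that, for large $n$,

$$\Big\|\sum_{N/2<i\le t}e_i\Big\|_\infty\le\sigma_N,\qquad N/2<t\le N. \tag{16}$$

By (6) with $G=F^\star$ and item 6,

$$\sum_{a<i\le N}w_i\ell(F_{i-1},Y_i)\le CL^3N^{1-2\gamma}.$$

Also $w_{a+1}H_N(a,N)\le CN^{1-2\gamma}(\log N)^{d+1}$. The weighted item 1 therefore gives

$$\sum_{a<i\le N}w_iD(F_{i-1})\le CL^3N^{1-2\gamma+\varepsilon}.$$

By (15) and the weighted item 4, the left side of (16) is at most $CL^3N^{1-2\gamma+2\varepsilon}$. The ratio of this bound to $\sigma_N$ is $CL^{5/2}N^{-0.9(\gamma-1/2)}$. For $\gamma<1$ it tends to zero because $N\ge n^{1-\gamma}$. For $\gamma=1$ it is at most $CL^{-1/5}$ because $N\ge L^6$. This proves (16).

*Step 3: a fixed point.* In each stage, clip the partial sums $\sum_{N/2<i\le t}e_i$ pointwise to $[-\sigma_N,\sigma_N]$. Let $\bar e_i$ be the increments of the clipped sums, and put

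$$\eta_t=\sum_{t<i\le\bar n}(w_i\xi_i+\bar e_i).$$

By the weighted item 5, the stage ending at $N$ contributes at most $C\sigma_N$ to $\|\eta_t\|_\infty$. Summing a geometric series gives $\|\eta_t\|_\infty\le C_2\sigma_t$, whatever $F_\tau$ is. Let $(\theta_t)$ be the sequence given by Lemma 5.

The map $F_\tau\mapsto F[\theta_\tau]$ sends the compact convex set of probability measures on $S$ into itself. It is weakly continuous, because each $e_i\in C(S)$ depends continuously on $F_\tau$, and so do the clipping and the assignment in Lemma 5. The Schauder–Tychonoff theorem gives a fixed point $F_\tau=F[\theta_\tau]$. Consider its path.

*Step 4: no clipping occurs at the fixed point.* Equation (12) reads

$$\theta_i-\theta_{i-1}=w_i\xi_i-w_iPx(\theta_{i-1})+\bar e_i .$$

Comparison with (14) shows, by induction on $t$, that $F_t=F[\theta_t]$ as long as $\bar e_i=e_i$ for all $i\le t$.

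By the first bound in (13), Step 2 applies to the first stage with $a=\tau$. So that stage is not clipped. Now let $N\ge4\tau$, and suppose there is no clipping up to time $N/2$. The second bound in (13), for the preceding stage, supplies $a\in[N/4,N/2)$ with $k_a\le CL^3N^{1-2\gamma}$. By Step 2, the stage $(N/2,N]$ is not clipped either. The constant comes from (13) each time, so it does not grow along the induction.

Thus $F_t=F[\theta_t]$ for all $\tau\le t\le\bar n$. Insert (13) into (8) with $a=\tau$, and use item 6. The first term and each of the at most $CL$ stages contribute at most $CL^3n^{1-\gamma}$. Adding the first $\tau$ losses gives $\Lambda_n(F_0)\le C\tau+CL^4n^{1-\gamma}$. ∎

## 4 PR with unknown support

### 4.1 Setup

For a finite nonempty $U\subset\overline{\mathscr U}$, start PR from the uniform distribution on $U$, and write $\mathcal L_n(U)$ and $\Lambda_n(U)$ accordingly. The criterion $K_n(U)$ of Martin (2012) differs from $\Lambda_n(U)$ by a term free of $U$. Minimizing it is therefore the same as maximizing (2).

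Put $\delta_n=n^{-3}e^{-2\beta W_n}$. Call a family $\mathbb G_n\subset\mathbb F$ of initial guesses *rich* if every $F\in\mathbb F$ is within $\rho$-distance $\delta_n$ of one of its members.

**Lemma 6.** *For a suitable $C$, each of the following families is rich:*

(a) *the uniform distributions on all finite nonempty subsets of $\overline{\mathscr U}$;*

(b) *the uniform distributions on the nonempty subsets of a regular grid with $\nu\ge C\delta_n^{-3}$ points per axis;*

(c) *all distributions with at most $C\log^d(1/\delta_n)$ atoms.*

*Proof.* Part (c) is Lemma 1(c), and (b) implies (a). For (b), take the grid to be the centers of $\nu^d$ congruent boxes. Let $J=\lfloor\nu^{1/3}\rfloor$, and cut $\overline{\mathscr U}$ into $J^d$ congruent cells. Each cell $I$ contains at least $J^{2d}$ grid points, and we keep $\lceil J^{2d}F(I)\rceil$ of them. The cell probabilities of the resulting uniform distribution differ from those of $F$ by at most $2J^{-d}$ in total. Hence its Wasserstein distance from $F$ is at most $C/J$. ∎

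At $\gamma=1$, the grid in (b) has polynomially many points, and (c) is an optimization over $O(\log^dn)$ real parameters. For $\gamma<1$, the grid required in (b) is superpolynomial.

### 4.2 Large-sample theory

**Theorem 3.** *Suppose Assumptions 1–3 hold, let $\mathbb G_n$ be rich, and put $\kappa=\max(6,d+3)$. Let $\hat G_n\in\mathbb G_n$ be any measurable choice with*

$$\log\mathcal L_n(\hat G_n)\ge\sup_{G\in\mathbb G_n}\log\mathcal L_n(G)-n^{1-\gamma}(\log n)^\kappa .$$

*Let $\hat F_n$ be the output of $n$ steps of PR started at $\hat G_n$. Then, for $n\ge2$,*

$$\mathsf E\,D(\hat F_n)\le Cn^{-\gamma}(\log n)^\kappa .$$

*Moreover, almost surely, $D(\hat F_n)=O\{n^{-\gamma}(\log n)^\kappa\}$ and*

$$\log\mathcal L_n(\hat G_n)=\sum_{i\le n}\log m^\star(Y_i)+O\{n^{1-\gamma}(\log n)^\kappa\}. \tag{17}$$

*Proof.* By (5) and Lemma 4, the event $\mathcal E_n\cap\{\delta_n\Xi_{0,n}\le1\}$ has probability at least $1-Cn^{-2}$. Work on this event, with $n$ large.

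The function $\Lambda_n$ is $\Xi_{0,n}$-Lipschitz. So some member of $\mathbb G_n$ has a loss within one of that of the initial guess in Theorem 2. It follows that $\Lambda_n(\hat G_n)\le C(\tau_0+n^{1-\gamma}L^\kappa)$. Theorem 1 then gives

$$D(\hat F_n)\le C(\tau_0/n+n^{-\gamma}L^\kappa),\qquad \Lambda_n(\hat G_n)\ge-Cn^{1-\gamma}L^{d+3}.$$

The risk bound follows from $\mathsf E\tau_0\le C$ and $D\le\beta$. The almost sure statements follow from the Borel–Cantelli lemma. ∎

Theorem 1 also lets one check an imperfect search, such as the simulated annealing of Martin (2013). For any candidate $G$,

$$\Lambda_n(G)\le\sup_{F\in\mathbb F}\sum_{i\le n}\log m_F(Y_i)-\log\mathcal L_n(G).$$

The right side is observable. By (10) it controls the error of the resulting estimate, however $G$ was found.

We now return to a fixed grid. The rate in part (a) below is sketched in Martin (2012) and left as an open problem in Martin (2013, Section 3.3). Support recovery is asserted in both papers. The argument there uses the limit of the normalized criterion, which does not distinguish the true support from its supersets.

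**Corollary 1.** *Let $\mathscr U\subset\overline{\mathscr U}$ be a fixed finite set on which mixtures are identifiable. Suppose $m=m_{F^\star}$, where $F^\star$ has support $U^\star\subseteq\mathscr U$ and probability vector $f^\star$. Let $\hat U_n$ maximize $\mathcal L_n(U)$ over $U\subseteq\mathscr U$, and let $\hat f_n$ be the corresponding PR estimate. Almost surely:*

(a) *if $1/2<\gamma<1$, then $|\hat f_n-f^\star|=O\{n^{-\gamma/2}(\log n)^{(d+3)/2}\}$;*

(b) *if $2/3<\gamma<1$, then $\hat U_n=U^\star$ for all sufficiently large $n$.*

*Proof.* Constants here may depend on $\mathscr U$, $f^\star$ and the data sequence. Identifiability makes the kernels on $\mathscr U$ linearly independent. With Pinsker's inequality this gives $|f-f^\star|^2\le CD(f)$.

Fix $U\supseteq U^\star$, with path $(f_t)$. By (6), the conditional mean of $k_i$ given the past is at most $k_{i-1}-w_iD(f_{i-1})+Cw_i^2$. Supermartingale convergence shows that $k_t$ converges and that $\sum w_iD(f_{i-1})<\infty$. So $f_t\to f^\star$ along a subsequence. This forces $k_t\to0$, and hence $f_t\to f^\star$.

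(a) For $U=U^\star$, we eventually have $k_t\le C|f_t-f^\star|^2\le CD(f_t)$. Since $t^{\gamma-1}\to0$, inequality (8) and the strong law give

$$\Lambda_n(U^\star)\le\tfrac14\sum_{t<n}D(f_t)+O(n^{1-\gamma}).$$

Combining this with (9) gives $\Lambda_n(U^\star)=O(n^{1-\gamma}L^{d+3})$. Now apply (10), using $\Lambda_n(\hat U_n)\le\Lambda_n(U^\star)$.

(b) By (a), eventually $\hat U_n\supseteq U^\star$. Fix $U\supsetneq U^\star$, and let $\Sigma=(\mathsf M(q_uq_v))_{u,v\in U}$, a positive definite matrix. We have

$$\mathsf M(q_u/q_f)-1=-\{\Sigma(f-f^\star)\}(u)+O(|f-f^\star|^2).$$

Take logarithms in (1) and sum. The martingale terms and the quadratic terms both converge, so the vector

$$\log f_t+\Sigma\sum_{i\le t}w_i(f_{i-1}-f^\star)$$

is bounded. The coordinates of $\log f_t$ in $U^\star$ are bounded too. Eliminate them using the invertible block $\Sigma_{U^\star U^\star}$. With $\Sigma'$ the Schur complement, we find that

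$$\log f_t(u)+\sum_{v\in U\setminus U^\star}\Sigma'_{uv}\sum_{i\le t}w_if_{i-1}(v)$$

is bounded for each $u\in U\setminus U^\star$.

Let $\pi_t=f_t(U\setminus U^\star)$ and $s_t=\sum_{i\le t}w_i\pi_{i-1}$. The last display implies $\pi_t\ge c\,\pi_{i-1}e^{-C(s_t-s_{i-1})}$ for all $i\le t$. Multiplying by $w_i$ and summing over $i$ gives $W_t\pi_t\ge c\int_0^{s_t}e^{-Cx}dx\ge c'>0$. Therefore

$$D(f_t)\ge c\,W_t^{-2}. \tag{18}$$

The derivation of (18) holds for every $\gamma\in(1/2,1]$. For $2/3<\gamma<1$, (9) now gives $\Lambda_n(U)\ge cn^{2\gamma-1}-Cn^{1-\gamma}L^{d+3}$, which eventually exceeds $\Lambda_n(U^\star)$. There are finitely many such $U$, so (b) follows. ∎

### 4.3 Examples

*Example 1 (normal and Poisson mixtures).* Take a normal location kernel in any dimension, or a Poisson kernel with mean in a compact subinterval of $(0,\infty)$. For a small bounded neighborhood $\Omega$, we have $b(y)\le e^{C(1+|y|)}$. The assumptions thus hold whenever $m$ has exponential moments of every order, and they hold uniformly over $m=m_F$, $F\in\mathbb F$. With $w_i=1/(i+1)$ and $\hat m_n=m_{\hat F_n}$, Theorem 3 gives

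$$\sup_{F\in\mathbb F}\mathsf E_F\,K(m_F,\hat m_n)\le C(\log n)^\kappa/n .$$

This is the Ghosal–van der Vaart rate up to the power of the logarithm, which we have not tried to optimize. No estimator improves on order $1/n$, even over the point masses.

*Example 2 (finite mixtures off the grid).* In Example 1, let $d=1$ and $\gamma=1$. Suppose that $m=m_{F^\star}$, where $F^\star$ has an unknown finite number of atoms $u_j$ at arbitrary locations. Then

$$d_W(\hat F_n,F^\star)=O\{n^{-1/4}(\log n)^{\kappa/4}\}\quad\text{almost surely}.$$

To see this, note that every polynomial $g(u)$ has a polynomial unbiased estimator, whose second moment is bounded on $\overline{\mathscr U}$. By Cauchy–Schwarz, $|\int g\,d(F-F^\star)|$ is at most a constant times the Hellinger distance between $m_F$ and $m$. It is therefore $O\{D(F)^{1/2}\}$. Taking $g=\prod_j(u-u_j)^2$ shows that moving each point to its nearest atom displaces $F$ by $O\{D(F)^{1/4}\}$. Taking the Lagrange polynomials at the atoms shows that the resulting weights are within $O\{D(F)^{1/4}\}$ of the true ones.

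So the estimator meets the $n^{-1/4}$ benchmark of Chen (1995), up to logarithms, with no grid assumption. The constant depends on $F^\star$; see Heinrich and Kahn (2018) for why it must.

*Example 3 (Student-$t$ location-scale mixtures).* Let $u=(\mu,s)$ range over a box with $s>0$, and fix the degrees of freedom $k$. The kernel is proportional to $s^k\{ks^2+(y-\mu)^2\}^{-(k+1)/2}$. A small complex perturbation of $u$ changes the expression in braces by at most half its value, uniformly in $y$. Hence Assumption 1 holds and $b$ is bounded. Theorem 3 then applies to every density $m$, with a constant that does not depend on $m$.

## Appendix A. Shadowing without a spectral gap

We prove Lemma 5. Shadowing was applied to stochastic approximation by Benaïm (1996), who finds a solution of the mean differential equation that tracks a given noisy path. Here the roles are reversed: we need a noisy path that tracks an equilibrium, with bounds that do not depend on the spectrum of $P$.

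With $z_t=\theta_t+\eta_t$, equation (12) becomes

$$z_t=z_{t-1}-w_tPx(z_{t-1}-\eta_{t-1}). \tag{19}$$

We also use the bound

$$K(F^\star,F[\theta])\le\int(e^\theta-1-\theta)\,dF^\star\le\|\theta\|^2\qquad\text{if }\|\theta\|_\infty\le1. \tag{20}$$

**The case $\gamma\le2/3$.** Set $z_\tau=0$ and solve (19) forwards. The solution is continuous in $\eta$. Since $\theta_\tau=-\eta_\tau$ and $\sigma_\tau\to0$, (20) gives the first bound in (13).

Write $x_t=x(\theta_t)$. Then $z_t=P^{1/2}\phi_t$, where $\phi_\tau=0$ and $\phi_t=\phi_{t-1}-w_tP^{1/2}x_{t-1}$. Let

$$J_t=\langle\theta_t,x_t\rangle=K(F^\star,F[\theta_t])+K(F[\theta_t],F^\star).$$

Pinsker's inequality gives $(\int|x_t|\,dF^\star)^2\le J_t$. Consequently $\langle x_t,Px_t\rangle\le CJ_t$ and

$$2\langle z_t,x_t\rangle\ge2J_t-2\|\eta_t\|_\infty J_t^{1/2}\ge J_t-\|\eta_t\|_\infty^2 .$$

Expanding the square now gives

$$\|\phi_t\|^2\le\|\phi_{t-1}\|^2-w_t(1-Cw_t)J_{t-1}+w_t\|\eta_{t-1}\|_\infty^2 .$$

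For large $n$ we have $Cw_t\le1/2$ whenever $t>\tau$. Summing yields

$$\sum_{\tau<t\le N}w_tJ_{t-1}\le CL\sum_{t\le N}t^{1-3\gamma}\le CL^2N^{2-3\gamma}.$$

Dividing by $Nw_N$ gives the second bound in (13).

**The case $\gamma>2/3$.** We use the Lyapunov–Perron method, with a separate boundary time for each eigenvalue. For a sequence $v=(v_t)_{\tau\le t\le\bar n}$ in $\mathbb H$, put $|v|_\sigma=\max_t\|v_t\|/\sigma_t$. We first construct a linear map $v\mapsto z=\mathcal Tv$ that solves

$$z_t=(I-w_tP)z_{t-1}+w_tPv_{t-1} \tag{21}$$

and satisfies

$$\|z_t\|\le CL\sigma_t|v|_\sigma,\qquad \|z_t\|_\infty\le CL\,t^{(1-\gamma)/2}\sigma_t|v|_\sigma . \tag{22}$$

On $\ker P$ take $z=0$. Along an eigenvector with eigenvalue $\lambda>0$, require $z$ to vanish at a time $s=s(\lambda)\in[\tau,\bar n]$, to be chosen below. Solving away from $s$ in both directions gives $z_t=\sum_iw_i\Gamma_{t,i}(P)Pv_{i-1}$, where

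$$\Gamma_{t,i}(\lambda)=\begin{cases}\prod_{i<j\le t}(1-w_j\lambda), & s<i\le t,\\[2pt] -\prod_{t<j\le i}(1-w_j\lambda)^{-1}, & t<i\le s,\\[2pt] 0, & \text{otherwise.}\end{cases}$$

By the spectral theorem and (11), both bounds in (22) follow once we show that

$$\sum_{\tau<i\le\bar n}w_i\sigma_i\sup_{0<\lambda\le1}\lambda^r|\Gamma_{t,i}(\lambda)|\le CL\,t^{(1-\gamma)(1-r)}\sigma_t,\qquad r\in\{\tfrac12,1\}. \tag{23}$$

Suppose first that $\gamma=1$. Take $s=\tau$ if $\lambda\ge1/2$, and $s=\bar n$ otherwise. In both cases $|\Gamma_{t,i}|\le C(i/t)^{1/2}$. Since $(i/t)^{1/2}\sigma_i=\sigma_t$ and $\sum w_i\le CL$, (23) holds.

Now suppose that $\gamma<1$, so $W_t\asymp t^{1-\gamma}$. Let $s$ be the largest time in $[\tau,\bar n]$ with $\lambda W_s\le1$, or $s=\tau$ if there is none.

* If $s<i\le t$, then $\lambda W_i>1$. With $\Delta=W_t-W_i$ we have $|\Gamma_{t,i}|\le e^{-\lambda\Delta}$. Also $e^{-\lambda\Delta/2}\le e^{-(W_t/W_i-1)/2}\le Ci/t$ and $\lambda^re^{-\lambda\Delta/2}\le C(1+\Delta)^{-r}$.
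* If $t<i\le s$, then $\lambda W_i\le1$. Hence $|\Gamma_{t,i}|\le e^{4\lambda W_i}\le e^4$ and $\lambda^r\le W_i^{-r}$.

Since $i\sigma_i$ is increasing, the left side of (23) is at most

$$C\sigma_t\sum_{i\le t}\frac{w_i}{(1+W_t-W_i)^r}+C\sum_{t<i\le\bar n}\frac1i\,i^{(1-\gamma)(1-r)}\sigma_i .$$

The first sum is at most $2\int_0^{W_t}(1+x)^{-r}dx\le CL\,t^{(1-\gamma)(1-r)}$. In the second, $i^{(1-\gamma)(1-r)}\sigma_i$ is decreasing because $\gamma>2/3$. This proves (23), and hence (22).

We turn to the nonlinear equation. Let $Q(\theta)=x(\theta)-\theta+\int\theta\,dF^\star$, so that $Q(0)=0$. The derivative of $x$ at $\theta$ in the direction $g$ is $\{1+x(\theta)\}(g-\int g\,dF[\theta])$. It follows that

$$\|Q(\theta)-Q(\theta')\|\le C\omega\|\theta-\theta'\|\qquad\text{if }\|\theta\|_\infty,\|\theta'\|_\infty\le\omega\le1. \tag{24}$$

Because $P1=0$, the sequence $z=\mathcal Tv$ solves (19) whenever

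$$v_t=\eta_t-Q\{(\mathcal Tv)_t-\eta_t\}\quad\text{for all }t. \tag{25}$$

On the ball $|v|_\sigma\le2C_2$, (22) shows that $\theta_t=(\mathcal Tv)_t-\eta_t$ satisfies

$$\|\theta_t\|\le CL\sigma_t,\qquad \|\theta_t\|_\infty\le\omega:=CL^{3/2}\tau^{1-3\gamma/2}.$$

We have $L\omega\to0$. For $\gamma<1$ this holds because $\tau\ge n^{1-\gamma}$, and for $\gamma=1$ because $\tau\ge L^6$.

By (22) and (24), for large $n$ the right side of (25) maps the ball into itself and is a contraction with factor $CL\omega\le1/2$, uniformly in $\eta$. Its fixed point depends continuously on $\eta$. By (22), so does the sequence $(\theta_t)$ in $C(S)$. Finally, (20) gives

$$K(F^\star,F[\theta_t])\le CL^2\sigma_t^2=CL^3t^{1-2\gamma}$$

for every $t$, which implies (13). ∎
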